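# A Direct Proof of Optimality for Lyapunov-based Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe reinforcement learning, an agent minimizes one cumulative cost while keeping another within a budget. The Lyapunov method of Chow, Nachum, Duenez-Guzman and Ghavamzadeh replaces this trajectory-level constraint with one linear inequality per state. Their main theorem says that the replacement loses no optimality when a baseline policy is close enough to an optimal one. We prove the theorem in a few lines, by bounding the range of the Lyapunov function and applying one total variation estimate. The cost-shaping lemma, the matrix inversion identity and the two-sided residual estimates of the original proof are not needed. We keep the same Lyapunov function and all the conclusions, under a weaker hypothesis. The argument also covers the constant auxiliary costs used in practice.

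## 1 Introduction

Many reinforcement learning (RL) tasks come with a safety requirement that is separate from the objective. A robot, for instance, should reach its goal quickly while limiting the time it spends in hazardous regions. The standard model for such tasks is the constrained Markov decision process (CMDP) [2]. Its constraint couples the decisions made at different states, so dynamic programming (DP) does not apply directly.

Chow et al. [4] remove this coupling with a *Lyapunov function*. They add an auxiliary cost to the constraint cost and take the value function $L$ of the sum under a feasible baseline policy $\pi_B$. A policy is admitted if it satisfies a one-step inequality w.r.t. $L$ at every state. Their main result [4, Theorem 1] states that, for a particular auxiliary cost $\epsilon^*$, an optimal policy $\pi^*$ is admitted whenever $\pi_B$ is close enough to it. It follows that DP over the admitted policies solves the CMDP [4, Theorem 2]. The method has since been extended to continuous control [5], reachability [6] and barrier methods [9], and its deterministic case is discussed in [7]. These works build on or restate the results of [4], and we know of no other proof of the main theorem.

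The original proof [4, Appendices C.1–C.2] compares $L$ with the constraint value function of $\pi^*$. It first uses a matrix inversion identity to express that function as a value function of $\pi_B$ with a signed shaping cost $\epsilon$. It then reduces the theorem to
$$(I-P^*)(I-P_B)^{-1}(\epsilon^*-\epsilon)\ge 0,$$
where $P^*$ and $P_B$ are the transition matrices of the two policies. Next it bounds the residual $\epsilon^*-\epsilon$ from both sides, in order to compare its value at each state with its maximum. A total variation estimate finishes the argument.

We observe that the total variation estimate can be applied to $L$ itself, which makes the earlier steps unnecessary. The auxiliary cost of [4] is $M$ times the total variation distance between the two policies, for an explicit constant $M$, and the hypothesis gives $0\le L\le M$. Switching from $\pi_B$ to $\pi^*$ for one step therefore raises the expected next value of $L$ by at most the auxiliary cost. This is exactly the slack built into $L$.

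The ingredients are classical. Bounding a change of expectation by total variation times range is a standard step in policy improvement bounds; see Pirotta et al. [8] and the related estimates of Achiam [1]. Writing the Lyapunov inequality in terms of $\pi-\pi_B$ is due to Chow et al. [4, Eq. (6)], who use it in their algorithms. The comparison principle and monotone value iteration used below are textbook DP [3], and we prove what we need of them.

The contribution of this paper is three-fold. First, we give a short, self-contained proof of Theorem 1 of [4], and deduce Theorem 2 of [4] without constructing a contraction norm. Second, we replace a model-dependent ratio in the hypothesis by the constant $1$, and show that no larger universal constant works. Third, we extend both theorems to the constant auxiliary costs proposed in [4], which can be computed without knowing $\pi^*$.

## 2 Preliminaries

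We use the model and notation of [4]. The finite state space $\mathcal X$ consists of transient states $\mathcal X'$ and a terminal state $x_{\mathrm{Term}}$. The action space $\mathcal A$ is finite, $P(\cdot|x,a)$ is the transition law, and $x_0\in\mathcal X'$ is the initial state. Each step incurs a cost $c(x,a)\in[0,C_{\max}]$ and a constraint cost $d(x)\in[0,D_{\max}]$, where $D_{\max}>0$. Value functions vanish at $x_{\mathrm{Term}}$, so we regard them as functions on $\mathcal X'$ and compare them pointwise.

Let $\Delta$ be the set of stationary Markov policies, and let $\mathrm T^*$ be the hitting time of $x_{\mathrm{Term}}$. In [4], $\mathrm T^*$ is uniformly bounded by a constant $\overline{\mathrm T}$. We need this only in expectation:
$$\mathbb E[\mathrm T^*\mid x,\pi]\le\overline{\mathrm T},\qquad \forall x\in\mathcal X',\ \pi\in\Delta. \tag{1}$$
This includes discounted problems, where each step terminates with probability $1-\gamma$ and $\overline{\mathrm T}=1/(1-\gamma)$.

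For a policy $\pi$ and a real-valued cost $h$, the Bellman operator and the value function are
$$T_{\pi,h}[V](x)=\sum_a\pi(a|x)\Big[h(x,a)+\sum_{x'\in\mathcal X'}P(x'|x,a)V(x')\Big],$$
$$J_{\pi,h}(x)=\mathbb E\Big[\sum_{t=0}^{\mathrm T^*-1}h(x_t,a_t)\,\Big|\,x,\pi\Big].$$
Write $\mathcal C_\pi=J_{\pi,c}$ and $\mathcal D_\pi=J_{\pi,d}$. Given a budget $d_0\ge0$, a policy is *feasible* if $\mathcal D_\pi(x_0)\le d_0$.

> **Problem $\mathcal{OPT}$:** Minimize $\mathcal C_\pi(x_0)$ over the feasible policies $\pi\in\Delta$.

Throughout, we are given a feasible baseline policy $\pi_B$ and an optimal policy $\pi^*$. Their total variation distance at $x$ is
$$\delta(x)=\frac12\sum_a\big|\pi^*(a|x)-\pi_B(a|x)\big|=\sum_a\big(\pi^*(a|x)-\pi_B(a|x)\big)_+ .$$
The two expressions agree because the differences sum to zero.

## 3 A Direct Approach to Lyapunov Optimality

In this section we recall the construction of [4] and state the two theorems. A *Lyapunov function* is a function $L\ge0$ with $T_{\pi_B,d}[L]\le L$ and $L(x_0)\le d_0$. At each state it induces the set of action distributions
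$$\mathcal F_L(x)=\{\pi(\cdot|x):T_{\pi,d}[L](x)\le L(x)\}.$$
We write $\pi\in\mathcal F_L$ if $\pi(\cdot|x)\in\mathcal F_L(x)$ for every $x\in\mathcal X'$. The following standard comparison principle turns such one-step inequalities into bounds on cumulative cost. Its proof is in Appendix A.1.

**Lemma 1.** *The function $J_{\pi,h}$ is a fixed point of $T_{\pi,h}$. If $T_{\pi,h}[V]\le V$, then $J_{\pi,h}\le V$. If $T_{\pi,h}[V]\ge V$, then $J_{\pi,h}\ge V$.*

For an auxiliary cost $\epsilon:\mathcal X'\to\mathbb R_{\ge0}$, let $L_\epsilon=J_{\pi_B,d+\epsilon}$. Its fixed-point equation reads
$$L_\epsilon=T_{\pi_B,d}[L_\epsilon]+\epsilon. \tag{2}$$
The candidate of [4] is $L_{\epsilon^*}$, where
$$\epsilon^*(x)=2\overline{\mathrm T}D_{\max}\,\delta(x).$$
We measure the closeness of $\pi_B$ to $\pi^*$ by $\overline\epsilon=\max_{x\in\mathcal X'}\epsilon^*(x)$.

**Assumption 1.** *The baseline policy satisfies*
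$$\overline\epsilon\le\frac{d_0-\mathcal D_{\pi_B}(x_0)}{\overline{\mathrm T}}\qquad\text{and}\qquad\overline\epsilon\le D_{\max}.$$

Assumption 1 of [4] consists of the same first inequality together with
$$\overline\epsilon\le D_{\max}\cdot\frac{\overline{\mathrm T}D_{\max}-\overline{\mathcal D}}{\overline{\mathrm T}D_{\max}+\overline{\mathcal D}},\qquad\text{where }\ \overline{\mathcal D}=\max_{x,\pi}\mathcal D_\pi(x).$$
The ratio is at most $1$, so their assumption implies ours. The next result therefore contains their main theorem.

**Theorem 1.** *Under Assumption 1, $L=L_{\epsilon^*}$ is a Lyapunov function, and*
$$T_{\pi^*,d}[L]\le L,\qquad L(x_0)\le d_0,\qquad L\ge\max\{\mathcal D_{\pi^*},\mathcal D_{\pi_B}\}\ge0 .$$
*Every policy in $\mathcal F_L$ is feasible, and $\mathcal F_L$ contains the optimal policy $\pi^*$.*

The proof is in Appendix A.2. For the same $L$, the *safe Bellman operator* is
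$$T[V](x)=\min_{\pi(\cdot|x)\in\mathcal F_L(x)}T_{\pi,c}[V](x),\qquad x\in\mathcal X'.$$
Call a policy in $\mathcal F_L$ *greedy* w.r.t. $V$ if it attains this minimum at every state.

**Theorem 2.** *Under Assumption 1, $T$ has a unique fixed point $V^*$. The number $V^*(x_0)$ is the optimal value of problem $\mathcal{OPT}$, and every policy that is greedy w.r.t. $V^*$ is optimal.*

The proof is in Appendix A.3. Its verification step is the usual one, also used in [4]. The fixed point is obtained by monotone iteration, in place of the weighted-norm contraction of [4, Appendix C.3].

## 4 Extensions and Limits of the Guarantee

The results of this section are not needed for Theorems 1 and 2. Since $\epsilon^*$ depends on the unknown policy $\pi^*$, Chow et al. propose computable substitutes. These include the two constants at the ends of the range
$$\frac{d_0-\mathcal D_{\pi_B}(x_0)}{\overline{\mathrm T}}\ \le\ \widetilde\epsilon\ \le\ \frac{d_0-\mathcal D_{\pi_B}(x_0)}{\mathbb E[\mathrm T^*\mid x_0,\pi_B]} . \tag{3}$$
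Their theorems are stated only for $\epsilon^*$. The direct argument handles these constants under the same assumption (see Appendix B.1).

**Proposition 1.** *Under Assumption 1, Theorems 1 and 2 also hold with $L=L_{\widetilde\epsilon}$, for every constant $\widetilde\epsilon$ satisfying (3).*

We next consider the assumption itself. If $d_0\le\overline{\mathrm T}D_{\max}$, its first inequality implies its second. The second is therefore redundant in every CMDP that has an infeasible policy. The following result, proved in Appendix B.2, shows that it cannot be relaxed by a constant factor in general. It also records a limitation that Assumption 1 shares with the original hypothesis.

**Proposition 2.** *(i) Sharpness: for every $\kappa>1$, Theorem 1 becomes false if $\overline\epsilon\le D_{\max}$ is replaced by $\overline\epsilon\le\kappa D_{\max}$. (ii) Scope: under Assumption 1, either $\pi_B=\pi^*$ on $\mathcal X'$, or $\mathcal D_{\pi^*}(x_0)<d_0$.*

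## 5 Conclusion

We showed that the optimality theorem of Chow et al. follows from the bound $0\le L_{\epsilon^*}\le2\overline{\mathrm T}D_{\max}$ and a one-step comparison of two policies. This proof needs a weaker hypothesis and extends to computable auxiliary costs. In view of Proposition 2(ii), a natural direction for future work is a guarantee for suboptimal baselines when the constraint is active at the optimum.

## A Proofs of the Results in Section 3

### A.1 Proof of Lemma 1

By the Markov property,
$$T_{\pi,h}^n[V](x)=\mathbb E\Big[\sum_{t<\min\{n,\mathrm T^*\}}h(x_t,a_t)+V(x_n)\mathbf 1\{n<\mathrm T^*\}\,\Big|\,x,\pi\Big].$$
By (1) and dominated convergence, this tends to $J_{\pi,h}(x)$. The operator $T_{\pi,h}$ is continuous, so the limit is a fixed point. It also preserves order, so the iterates decrease from $V$ if $T_{\pi,h}[V]\le V$, and increase from $V$ if $T_{\pi,h}[V]\ge V$. ∎

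### A.2 Proof of Theorem 1

If $0\le V\le M$, the inner sum below lies in $[0,M]$. Dropping the actions with $\pi^*(a|x)<\pi_B(a|x)$ gives
$$T_{\pi^*,d}[V](x)-T_{\pi_B,d}[V](x)=\sum_a\big(\pi^*(a|x)-\pi_B(a|x)\big)\sum_{x'\in\mathcal X'}P(x'|x,a)V(x')\le M\delta(x). \tag{4}$$

By (1), we have $0\le L\le\mathcal D_{\pi_B}+\overline{\mathrm T}\,\overline\epsilon$ and $\mathcal D_{\pi_B}\le\overline{\mathrm T}D_{\max}$. The two parts of Assumption 1 thus give $L(x_0)\le d_0$ and $L\le2\overline{\mathrm T}D_{\max}$, respectively. Now (4) and (2) yield
$$T_{\pi^*,d}[L]\ \le\ T_{\pi_B,d}[L]+2\overline{\mathrm T}D_{\max}\,\delta\ =\ T_{\pi_B,d}[L]+\epsilon^*\ =\ L .$$

Hence $\pi^*\in\mathcal F_L$. The last equality also shows that $\pi_B\in\mathcal F_L$, so $L$ is a Lyapunov function. By Lemma 1, every $\pi\in\mathcal F_L$, including these two, satisfies $0\le\mathcal D_\pi\le L$ and is therefore feasible. ∎

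### A.3 Proof of Theorem 2

Each $\mathcal F_L(x)$ is compact and contains $\pi^*(\cdot|x)$, so the minimum defining $T$ is attained. The operator $T$ preserves order and is $1$-Lipschitz in the maximum norm, being a pointwise minimum of such maps. Since $T[0]\ge0$ and $T[\mathcal C_{\pi^*}]\le T_{\pi^*,c}[\mathcal C_{\pi^*}]=\mathcal C_{\pi^*}$, the iterates $T^n[0]$ increase and stay below $\mathcal C_{\pi^*}$. Their limit is a fixed point.

Let $V$ be any fixed point, and let $\widehat\pi$ be greedy w.r.t. $V$. Then $T_{\widehat\pi,c}[V]=V\le T_{\pi,c}[V]$ for every $\pi\in\mathcal F_L$, and Lemma 1 gives
$$\mathcal C_{\widehat\pi}=V\le\mathcal C_\pi,\qquad\forall\pi\in\mathcal F_L .$$
Thus $V=\min_{\pi\in\mathcal F_L}\mathcal C_\pi$, which proves uniqueness. By Theorem 1, $\widehat\pi$ is feasible and we may take $\pi=\pi^*$. So $\widehat\pi$ is optimal, with cost $V(x_0)$. ∎

## B Proofs of the Results in Section 4

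### B.1 Proof of Proposition 1

Let $L=L_{\widetilde\epsilon}$. The upper bound in (3) gives
$$L(x_0)=\mathcal D_{\pi_B}(x_0)+\widetilde\epsilon\;\mathbb E[\mathrm T^*\mid x_0,\pi_B]\le d_0 .$$
Assumption 1 and the lower bound in (3) give $\epsilon^*\le\min\{\widetilde\epsilon,D_{\max}\}$. Since $0\le L\le\overline{\mathrm T}(D_{\max}+\widetilde\epsilon)$, inequality (4) yields
$$T_{\pi^*,d}[L]-T_{\pi_B,d}[L]\le\overline{\mathrm T}(D_{\max}+\widetilde\epsilon)\,\delta=\frac{\epsilon^*}{2}+\frac{\epsilon^*}{D_{\max}}\cdot\frac{\widetilde\epsilon}{2}\le\widetilde\epsilon .$$
By (2), both $\pi^*$ and $\pi_B$ belong to $\mathcal F_L$. The last paragraph of Appendix A.2 and all of Appendix A.3 now apply unchanged. ∎

### B.2 Proof of Proposition 2

(i) Since $\kappa>1$, we can choose an integer $n\ge\kappa$ with $(n-1)(1+\kappa)>2n$. Take transient states $s_0,\dots,s_{n-1}$, with $x_0=s_0$ and $s_n=x_{\mathrm{Term}}$, and actions $\{0,1\}$. Both actions move $s_i$ to $s_{i+1}$, except that action $0$ at $s_0$ terminates at once. Set
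$$c(x,a)=1-a,\qquad d\equiv D_{\max}=1,\qquad\overline{\mathrm T}=n,\qquad d_0=n(1+\kappa).$$
Every policy is feasible, and the unique optimal policy $\pi^*$ always plays action $1$.

Let $\pi_B$ play action $0$ with probability $\kappa/(2n)$ at every state. Then $\epsilon^*\equiv\kappa$, and the first part of Assumption 1 holds because $\mathcal D_{\pi_B}(x_0)\le n$. For $L=L_{\epsilon^*}$ we have $L(s_1)=(n-1)(1+\kappa)>2n$. By (2),
$$T_{\pi^*,d}[L](s_0)-L(s_0)=\frac{\kappa}{2n}L(s_1)-\kappa>0 .$$
Hence $\mathcal F_L$ contains no optimal policy.

(ii) Apply (4) with $V=\mathcal D_{\pi_B}$ and $M=\overline{\mathrm T}D_{\max}$. This gives $T_{\pi^*,\,d-\epsilon^*/2}[\mathcal D_{\pi_B}]\le\mathcal D_{\pi_B}$. By Lemma 1, (1) and Assumption 1,
$$\mathcal D_{\pi^*}(x_0)\le\mathcal D_{\pi_B}(x_0)+\tfrac12\overline{\mathrm T}\,\overline\epsilon\le d_0-\tfrac12\overline{\mathrm T}\,\overline\epsilon .$$
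The right-hand side is less than $d_0$ unless $\overline\epsilon=0$, that is, unless $\pi_B=\pi^*$ on $\mathcal X'$. ∎
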